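# WavingSketch Is an Averaged Count Sketch: A Short Proof of Unbiasedness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem on WavingSketch (Li et al., KDD 2020) states that its frequency estimator is unbiased. The original argument follows the estimate through every insertion, in four cases with further subcases. We give a proof from one identity: the WavingSketch estimate is the Count Sketch estimate averaged over the signs that the algorithm never used. The proof covers every fixed stream, every item and all sketch dimensions, assuming independent uniform signs. The same identity gives the variance bound and, for a universal bucket hash, the error bounds. We also show that the assumption on the signs cannot be replaced by $k$-wise independence for any fixed $k$.

**KEYWORDS:** data streams, unbiased estimation, WavingSketch, Count Sketch, conditional expectation

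## 1 INTRODUCTION

### 1.1 Background and Motivation

WavingSketch [1] estimates item frequencies in a data stream. Each bucket counts a few items exactly and sends the others, multiplied by random signs, to a shared counter. Its central guarantee is that the estimate $\hat f_i$ of a frequency $f_i$ satisfies $E(\hat f_i)=f_i$ [1, Theorem 5.1].

For Count Sketch [2], the corresponding fact takes one line, because the set of items in a counter does not depend on the signs. In WavingSketch, the counter decides when an exactly counted item is evicted, and the evicted item then enters the counter. So the set of items in the counter does depend on the signs, and conditioning on that set can bias the estimate (Example 1). A proof has to handle this feedback.

### 1.2 Our Proposed Approach

We look only at the final state. If an item is still counted exactly at the end, its sign has had no effect on the run. Given the signs that were used, the unused ones are therefore still fair coins. Averaging the Count Sketch estimate over these coins deletes every error term that involves an exactly counted item, and what remains is the WavingSketch estimate. Averaging preserves the mean, which proves the theorem.

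The argument does not compute expected increments, and it never examines the outcome of a replacement test.

### 1.3 Contributions

- We give a short, self-contained proof of the unbiasedness theorem for independent uniform signs (Section 4.1).
- In the same model, we show that the expectation of any convex function of the error is at most its value for a one-row Count Sketch with the same hash functions. This gives the variance bound of [1] and, for a universal bucket hash, its error bounds (Section 4.2).
- For every $k$, we give a stream and $k$-wise independent signs for which a one-bucket WavingSketch is biased (Section 4.3).

## 2 RELATED WORK

### 2.1 Proofs of Unbiasedness

**WavingSketch.** The algorithm and the statements of Theorems 4.1 and 4.3 are due to Li et al. [1]. Their proof of unbiasedness distinguishes whether the queried item is counted exactly and whether it arrives next, and then splits further according to evictions. Some of these subcases are treated as though they left the signs independent, which they need not do (Example 1). Their variance proof uses the formula (1) below for the counter, together with an independence claim taken from that case analysis. We reprove the formula and use no result of [1].

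There is also an extended journal version [3]. We have not had access to its text, so our comparison is with the proof in [1].

**Other sketches.** Count Sketch is due to Charikar, Chen and Farach-Colton [2]. Ting's Unbiased Space Saving [4] obtains unbiasedness from randomized replacements that preserve expectations. Ben Basat et al. [5] use sign symmetry to show that SALSA, which merges counters adaptively, is unbiased and has variance at most that of an underlying Count Sketch. Theorem 4.2 is a comparison of the same kind for a different algorithm.

### 2.2 Averaging over Unused Randomness

Our tools are classical. That unread random bits remain uniform is the principle of deferred decisions [6]. In its decision-tree form, it underlies O'Donnell and Servedio's bound on the influences of monotone functions [7]. Replacing an estimator by a conditional expectation, which preserves its mean and cannot increase a convex loss, is the device of Rao [8] and Blackwell [9]. Our contribution is the observation that WavingSketch performs exactly this operation on Count Sketch. We know of no earlier statement of that identity.

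## 3 THE WAVINGSKETCH ALGORITHM

This section restates the algorithm of [1] and fixes the probability model.

### 3.1 Data Structure

**Data Stream:** The stream is a finite sequence over a universe $\{e_1,\dots,e_N\}$, chosen independently of the hash functions. Item $e_j$ occurs $f_j\ge 0$ times, and $f=(f_1,\dots,f_N)$.

**Buckets:** There are $l\ge1$ buckets, and a function $h$ assigns each item to one of them. A bucket holds a *Waving Counter*, initially $0$, and a *Heavy Part* of $d\ge1$ cells, initially empty. An occupied cell holds a triple $\langle\text{item},\text{value},\text{flag}\rangle$. An item stored with flag *true* is called *error-free*.

**Signs:** The signs $s_j=s(e_j)$ are independent, uniform on $\{-1,+1\}$, and independent of $h$. The paper [1] does not name a hash family, but its proof treats an item's sign as independent of a sum over other items. We adopt the usual fully random model for this, and Section 4.3 shows that bounded independence would not suffice.

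### 3.2 Operations of WavingSketch

**Insertion:** An arriving item $e_j$ changes only bucket $h(e_j)$. Let $C$ denote the counter of that bucket.

*Case 1: $e_j$ has a cell.* Increase its value by $1$. If its flag is *false*, also add $s_j$ to $C$.

*Case 2: $e_j$ has no cell, and some cell is empty.* Store $\langle e_j,1,\textit{true}\rangle$ there.

*Case 3: $e_j$ has no cell, and no cell is empty.* Compute $x=s_jC$, and then add $s_j$ to $C$. Choose a cell $\langle e_r,v,\text{flag}\rangle$ of least value, breaking ties by any fixed rule that does not consult the signs. If $x\ge v$, overwrite that cell with $\langle e_j,x+1,\textit{false}\rangle$, and if the overwritten flag was *true*, also add $vs_r$ to $C$.

The pseudocode in [1] computes $x$ on every arrival, but uses it only in Case 3.

**Estimation:** If $e_i$ is error-free, $\hat f_i$ is its stored value. Otherwise $\hat f_i=s_iC$, where $C$ is the counter of its bucket. This is the estimator of [1, Theorem 5.1]. The top-$k$ query of [1] reports stored values whatever their flags, and no unbiasedness is claimed for it there or here.

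**Example 1:** Let $l=d=1$ and take the stream $a,b,c$. Item $a$ takes the cell, and after $b$ arrives we have $\hat f_b=1$. The arrival of $c$ evicts $a$ exactly when $s_b=s_c$. At the end,

$$
\hat f_b=\begin{cases}0 & \text{if } a \text{ stays},\\ 2+s_as_b & \text{if } a \text{ is evicted}.\end{cases}
$$

Conditioned on the set of error-free items, $\hat f_b$ thus has mean $0$ or $2$, although $f_b=1$. In particular, when there is no eviction, the last increment $s_bs_c$ always equals $-1$, whereas Case 4 of the proof in [1] assigns it mean zero. The biases of the two branches cancel only when the branches are combined.

## 4 MATHEMATICAL ANALYSIS

We prove unbiasedness in Section 4.1, derive the bounds in Section 4.2, and examine the assumption on the signs in Section 4.3.

### 4.1 Proof of Unbiasedness

Fix $h$ and an item $e_i$, and let $J=\{j: h(e_j)=h(e_i)\}$. The one-row Count Sketch estimate of $f_i$ is

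$$
Z_i=s_i\sum_{j\in J}f_js_j=f_i+\sum_{j\in J\setminus\{i\}}f_j\,s_is_j .
$$

Since $E(s_is_j)=0$ for $j\ne i$, we have $E(Z_i)=f_i$.

**Theorem 4.1.** *With independent uniform signs, $E(\hat f_i)=f_i$ for every stream, every item $e_i$, all $l,d\ge1$ and every fixed $h$. Hence the same holds for a random $h$ independent of the signs.*

**Proof.** Let $F\subseteq J$ index the items of the bucket that are error-free at the end. A *true* flag is issued only while a cell is empty, that is, before any item has been refused or evicted. So an item in $F$ has held its cell since its first occurrence, its value is exact, and its sign has never been used. Each occurrence of any other item has been added to the counter exactly once: on arrival or, if it was counted under a *true* flag, on eviction. The final counter is therefore

$$
C=\sum_{j\in J\setminus F}f_js_j. \tag{1}
$$

Changing unused signs leaves the whole run unchanged, and in particular leaves $F$ unchanged. Hence the sets

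$$
Q(s)=\{s'\in\{-1,+1\}^J:\ s'_j=s_j\text{ for all }j\in J\setminus F(s)\}
$$

partition $\{-1,+1\}^J$, because $s\in Q(s)$ and $s'\in Q(s)$ implies $Q(s')=Q(s)$. Given the part $Q$ that contains $s$, the signs in $F$ are independent and uniform, and the other signs are fixed.

Averaging $Z_i$ over $Q$ thus deletes exactly the terms $f_js_is_j$, $j\ne i$, in which $i$ or $j$ belongs to $F$. If $i\in F$, this leaves $f_i$. If $i\notin F$, it leaves $s_iC$, by (1). In other words,

$$
\boxed{\ \hat f_i=E(Z_i\mid Q)\ } \tag{2}
$$

and so $E(\hat f_i)=E(Z_i)=f_i$. $\square$

### 4.2 Variance and Error Bound

Identity (2) also transfers moment bounds from Count Sketch to WavingSketch. The signs remain independent and uniform throughout this subsection.

**Theorem 4.2.** *For every fixed $h$ and every convex $\varphi:\mathbb R\to\mathbb R$,*

$$
E\,\varphi(\hat f_i-f_i)\le E\,\varphi(Z_i-f_i).
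$$

**Proof.** Apply Jensen's inequality to (2) on each part $Q$, and average over the parts. $\square$

The next theorem contains Theorems 5.2, 5.3 and D.3 of [1].

**Theorem 4.3.** *For every fixed $h$,*

$$
\operatorname{Var}(\hat f_i)\le\sum_{j\in J\setminus\{i\}}f_j^2 .
$$

*Suppose further that the stream is nonempty and that $h$ is random, independent of the signs, with $P(h(e_j)=h(e_i))\le 1/l$ for all $j\ne i$. Then for every $\epsilon>0$,*

$$
P\big(|\hat f_i-f_i|\ge\epsilon\|f\|_2\big)\le\frac1{l\epsilon^2},
\qquad
P\big(|\hat f_i-f_i|\ge\epsilon\|f\|_1\big)\le\frac1{l\epsilon}.
$$

*These bounds are at most $1/e$ when $l\ge e/\epsilon^2$ and $l\ge e/\epsilon$, respectively.*

**Proof.** For fixed $h$, the products $s_is_j$ with $j\ne i$ are independent uniform signs. Taking $\varphi(x)=x^2$ and $\varphi(x)=|x|$ in Theorem 4.2 gives

$$
E(\hat f_i-f_i)^2\le\sum_{j\in J\setminus\{i\}}f_j^2,
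\qquad
E|\hat f_i-f_i|\le\sum_{j\in J\setminus\{i\}}f_j .
$$

By Theorem 4.1, the first inequality is the variance bound. Averaged over $h$, the right-hand sides are at most $\|f\|_2^2/l$ and $\|f\|_1/l$. Markov's inequality gives both probability bounds. $\square$

### 4.3 Independence of the Signs

Count Sketch is unbiased with pairwise independent signs, so one might ask whether Theorem 4.1 assumes too much. The following result, which the proofs above do not use, shows that no fixed order of independence is enough for WavingSketch.

**Theorem 4.4.** *For all $k,d\ge1$, there are a stream and a $k$-wise independent distribution of uniform signs for which WavingSketch, with one bucket of $d$ cells, gives a biased estimate of some item.*

**Proof.** Choose an odd $m\ge\max(k,3)$. The stream consists of $m-1$ copies of $a$, then $m$ copies of each of $d-1$ other items, and then new items $b_1,\dots,b_m$, once each. Give all items except $a$ independent uniform signs, and set $s_a=s_{b_1}\cdots s_{b_m}$. Any $m$ of the signs are independent and uniform.

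When $b_1$ arrives, the Heavy Part is full, $C=0$, and $a$ has the unique least value, $m-1$. Until an eviction occurs, $|C|\le t-1$ when $b_t$ arrives. So only $b_m$ can cause an eviction, and it does so exactly when $b_1,\dots,b_m$ all have the same sign $\sigma$. This has probability $2^{1-m}$.

In that event, $s_a=\sigma^m=\sigma$ and the final counter is $m\sigma+(m-1)\sigma$, so $\hat f_a=f_a+m$. Otherwise $a$ stays error-free and $\hat f_a=f_a$. Hence $E(\hat f_a)-f_a=m2^{1-m}>0$. $\square$

## 5 CONCLUSION

With independent uniform signs, the WavingSketch estimate is a conditional expectation of the Count Sketch estimate. Its unbiasedness follows by taking expectations, and its variance bound by Jensen's inequality. The proof uses only two facts about the algorithm: the counter holds the signed frequencies of all items that are not error-free, and the signs of the error-free items have never been used.
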